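# Hidden Convexity and the Limits of Stability Enhanced Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable learning algorithm can be made differentially private by adding noise to the model it returns. We determine how far this method extends beyond convex losses, allowing arbitrary randomized training algorithms. The answer depends on one integer $h$, the least number such that some $h+1$ empirical risks exhibit a minimax duality gap. For every identifiable Lipschitz loss on a compact convex parameter set, and for every small fixed accuracy, the least failure probability of an algorithm with worst-case uniform stability $\beta$ is $\Theta((n\beta)^{-h})$. For output perturbation with Laplace noise it is $\Theta((\log n/n)^h)$. Negligible failure probability is therefore attainable exactly when the loss is convex-like in the sense of Ky Fan.

The same law holds for sparse and low-rank models. We find $h=1$ for a sigmoid neuron, $h=2$ for PCA and $h=k$ for selecting $k$ features under the hinge loss. We also determine the minimax excess empirical risk of output perturbation on non-convex Lipschitz losses in $p$ dimensions. Under pure privacy it is $\Theta(\min\{1,(p^2/(n\epsilon))^{1/3}\})$.

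## 1 Introduction

Output perturbation is the least intrusive way to train a model privately. One runs an existing optimizer, bounds how far a single record can move its result, and adds noise of that scale [6, 21]. The more stable the optimizer, the less noise is needed.

Watson, Rozemberczki and Sarkar [20] proposed uniform stability as the common explanation for such guarantees, and developed this view for strongly convex losses. They left two matters open. One is the extension to non-convex losses. The other is that many known stability bounds hold only on average over the algorithm's random seed, whereas output perturbation needs worst-case counterparts.

We settle both matters, loss by loss. Compare a single model with a random mixture of models, using $k+1$ datasets as tests. For a convex loss, some single model always does at least as well as the mixture on every test. Let $h$ be the first $k$ at which this can fail. We prove that every algorithm with small worst-case stability $\beta$ fails with probability $\Omega((n\beta)^{-h})$ on some input. Under mild regularity conditions we construct an algorithm that matches this bound.

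Consequently, output perturbation with Laplace noise needs $\Theta(\gamma^{-1/h}\log(1/\gamma))$ records to succeed with probability $1-\gamma$. The exponential mechanism needs only $O(\log(1/\gamma))$. No choice of step size, clipping, dropout or regularization removes this difference.

A second result gives the exact dependence on dimension and accuracy over the class of all Lipschitz losses. Finally, we compute $h$ for feature selection, low-rank learning and a single neuron.

## 2 Preliminaries

Let $W$ be a set of models, $Z$ a set of records, and $\ell:W\times Z\to[0,1]$ a loss. For a distribution $P$ on $Z$, write $R_P(w)=\mathbb E_{z\sim P}\,\ell(w,z)$. For a dataset $S\in Z^n$, $R_S$ is the risk under its empirical distribution. Two datasets are *neighbours* if they differ in at most one position. Models are compared by

$$\rho(w,w')=\sup_z|\ell(w,z)-\ell(w',z)|.$$

An algorithm maps a dataset $S$ and an independent random seed $\omega$ to a model $A_\omega(S)\in W$. All maps are assumed measurable.

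**Definition 1 (Worst-Case Stability and Sensitivity).** $A$ is *$\beta$-uniformly stable* if $\rho(A_\omega(S),A_\omega(S'))\le\beta$ for every seed and all neighbours $S,S'$. When $W\subset\mathbb R^p$, it has *sensitivity* $\Delta$ if $\|A_\omega(S)-A_\omega(S')\|\le\Delta$ in the same sense. Unmarked norms are Euclidean.

**Definition 2 (Failure Probability).** The *empirical failure probability* of $A$ at accuracy $\alpha$ is

$$\sup_S\ \Pr_\omega\big[R_S(A_\omega(S))>\inf_W R_S+\alpha\big].$$

The *population failure probability* is

$$\sup_P\ \Pr_{\omega,\,S\sim P^n}\big[R_P(A_\omega(S))>\inf_W R_P+\alpha\big].$$

A statement that does not specify one of these holds for both.

**Definition 3 (Regular Problem).** The problem is *regular* if:

1. $W\subset\mathbb R^p$ is compact, and some Lipschitz map $\Pi:\mathbb R^p\to W$ is the identity on $W$;
2. every $\ell(\cdot,z)$ is $L$-Lipschitz;
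3. models are identifiable, meaning that $\rho(w,w')>0$ whenever $w\ne w'$.

For convex $W$ we take $\Pi$ to be the Euclidean projection. In a regular problem, sensitivity $\Delta$ implies $L\Delta$-uniform stability.

**Definition 4 (Output Perturbation).** Given $A$ with sensitivity $\Delta\in(0,\operatorname{diam}W]$, output perturbation releases

$$M(S)=\Pi\big(A_\omega(S)+\Delta\nu\big).$$

*Laplace noise* $\nu$ has density proportional to $e^{-\epsilon\|\nu\|}$. *Gaussian noise* has independent centred coordinates of variance $2\ln(1.25/\delta)/\epsilon^2$. We assume $0<\epsilon<1$ and $0<\delta\le1/2$.

The release is $(\epsilon,\delta)$-differentially private, with $\delta=0$ for Laplace noise [6, 9]. That is, $\Pr[M(S)\in O]\le e^\epsilon\Pr[M(S')\in O]+\delta$ for all neighbours and all events $O$.

### 2.1 Related Work

**Uniform Stability.** The notion is due to Bousquet and Elisseeff [4]. Hardt, Recht and Singer [12] bound the stability of non-convex SGD on average over the seed. Chakraborty, Luo and Barber [5] study estimation under stability constraints, also averaged over the seed. The closest impossibility result is that of Xu, Caramanis and Mannor [22], who show that algorithms that discard redundant features are unstable. Our lower bound applies to every loss and every randomized algorithm, and it is attained on every regular problem.

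**Private ERM.** Output perturbation for convex losses is analysed in [6, 13, 20, 21]. For bounded non-convex losses, the exponential mechanism [14] can be run on a finite net of models. It serves as our benchmark.

**Topology and Convexity.** Convex-like functions were introduced by Fan [10], and Sperner-type arguments for minimax theorems go back to Sion [18]. Topological lower bounds are also used for replicable learning [7, 8].

Our upper bound draws on three earlier ideas. Sets with convex projections contain the low-dimensional faces of their convex hulls [2]. Directions that expose high-dimensional faces are rare [1]. A random shift lets one round a point to a skeleton of a grid [11]. Theorem 11 also uses exponential shifts [15] and distance to instability [19]. We prove the versions of these facts that we need.

## 3 Stability via Hidden Convexity

A *mixture* $\pi$ is a finitely supported distribution on $W$, and $R_P(\pi)=\mathbb E_{w\sim\pi}R_P(w)$.

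**Definition 5 (Duality Order).** The *duality order* $h$ is the least $k$ for which there are finitely supported distributions $P_0,\dots,P_k$ and a mixture $\pi$ with

$$\kappa:=\inf_{w\in W}\ \max_{0\le i\le k}\ \big[R_{P_i}(w)-R_{P_i}(\pi)\big]>0. \tag{1}$$

If there is no such $k$, then $h=\infty$.

Always $h\ge1$. For a regular problem, compactness shows that $h=\infty$ exactly when every mixture is matched or beaten on every record by one model. This is Fan's *convex-like* condition. It holds for convex losses on convex sets, and for all their reparametrizations.

Suppose $h<\infty$, and fix a witness to (1) with $k=h$. The left side of (1) is continuous in the weights of the $P_i$. We may therefore assume that each $P_i$ is the empirical distribution of $q$ records, for some common $q$.

**Theorem 6.** *Consider any loss with $h<\infty$. Let $n\ge 8q/\kappa$ and $0<\beta\le\kappa/(5hq)$. Every $\beta$-uniformly stable algorithm has failure probability at accuracy $\kappa/4$ at least*

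$$2^{-h-1}\,\max\{1,\ 20hn\beta/\kappa\}^{-h}.$$

The proof mixes the $h+1$ distributions in varying proportions, which gives an $h$-dimensional simplex of datasets. For each seed, Sperner's lemma forces a failure on every sufficiently fine grid in this simplex. Stability allows grids with only $O((n\beta)^h)$ points.

The converse shows that a duality gap is the only obstruction.

**Theorem 7.** *Consider a regular problem and any $\alpha>0$. There is a constant $C$ such that the following hold whenever $C/n\le\Delta\le1$.*

1. *If $h<\infty$, some algorithm with sensitivity $\Delta$ has failure probability at most $C(n\Delta)^{-h}$ at accuracy $\alpha$.*
2. *If $h=\infty$, some deterministic algorithm with sensitivity $\Delta$ has excess empirical risk at most $\alpha$ on every dataset.*

The construction works with the vector of losses that a model incurs on $D$ representative records. It first solves the regularized problem over mixtures of models, which is convex and stable. We show that on a generic $(h-1)$-dimensional set of inputs, this solution is close to the loss vector of a single model. Algorithm 1 moves the data onto such a set with high probability. Its parameters are specified in Appendix A.

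> **Algorithm 1: Stable ERM by rounding to a skeleton**
>
> 1. Replace each record by its representative, and form the histogram $\hat P\in\mathbb R^D$.
> 2. Shift $\hat P$ randomly. Round each coordinate to a grid, interpolating linearly in a short window around each rounding threshold. Call the result $x$.
> 3. Find the loss vector $v$ of a mixture that minimizes $\langle x,v\rangle+\frac t2\|v\|^2$.
> 4. Return $\Lambda(v)$, where $\Lambda$ is a Lipschitz approximate inverse of the map from models to loss vectors.

Combining the two theorems gives the main result.

**Corollary 8 (Exact Failure Law).** *Consider a regular problem with $h<\infty$, and fix $0<\alpha\le\kappa/4$. There are constants $c,C>0$ such that, for $C/n\le\beta\le c$, the least failure probability of a $\beta$-uniformly stable algorithm is*

$$\Theta\big((n\beta)^{-h}\big).$$

*The same law holds with sensitivity in place of uniform stability.*

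*A regular problem has deterministic algorithms whose stability parameter and worst-case excess empirical risk both tend to zero if and only if its loss is convex-like.*

For the last statement, note that a deterministic algorithm has empirical failure probability $0$ or $1$. The constants here depend on the problem and on $\alpha$, but not on $n$ or $\beta$.

**Remark 9.** Average-case stability faces no such obstruction. If the windows in Algorithm 1 have length zero, the algorithm is $\alpha$-accurate for every dataset and seed. Replacing a record then changes its output with probability $O(1/n)$. So every regular problem has an always accurate algorithm with average-case stability $O(1/n)$. A worst-case counterpart exists at all accuracies only when $h=\infty$.

## 4 The Stability-Privacy Trade-off

### 4.1 Characterizing Confidence via the Duality Order

Reducing the sensitivity reduces the privacy noise, but it makes training fail more often. The next theorem gives the best possible balance.

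**Theorem 10.** *Fix a regular problem and the privacy parameters. If $h<\infty$ and $0<\alpha\le\kappa/8$, then as $n\to\infty$ the least failure probability of output perturbation, over all training algorithms and all $\Delta$, is*

$$\Theta\Big(\big(\tfrac{\log n}{n}\big)^h\Big)\ \text{ with Laplace noise},\qquad \Theta\Big(\big(\tfrac{\sqrt{\log n}}{n}\big)^h\Big)\ \text{ with Gaussian noise}.$$

*If $h=\infty$, it is at most $e^{-\Omega(n)}$ for every $\alpha>0$.*

The exponential mechanism on a fixed fine net has failure probability $e^{-\Omega(n)}$ on every regular problem. The polynomial failure rate is thus a cost of output perturbation and not of privacy itself.

### 4.2 Dependence on Dimension and Accuracy

We now let the loss vary and track all parameters. Let $\mathcal L_p$ be the class of $1$-Lipschitz losses with values in $[0,1]$ on the unit ball of $\mathbb R^p$. The *minimax error* of a family of algorithms is

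$$\sup_{\ell\in\mathcal L_p}\ \inf_A\ \sup_S\ \Big[\mathbb E\,R_S(A_\omega(S))-\min_W R_S\Big].$$

All constants in this subsection are universal.

**Theorem 11.** *For $n\ge5p$ and $0<\Delta\le1/600$, the minimax error of algorithms with sensitivity $\Delta$ is*

$$\Theta\Big(\min\Big\{1,\sqrt{\tfrac{p}{n\Delta}}\Big\}\Big).$$

*The upper bound holds for all $\Delta\le1$.*

**Corollary 12.** *For $n\ge5p$, the minimax error of output perturbation is*

$$\Theta\Big(\min\Big\{1,\Big(\frac{p^2}{n\epsilon}\Big)^{1/3}\Big\}\Big)\quad\text{and}\quad\Theta\Big(\min\Big\{1,\Big(\frac{p^{3/2}\sqrt{\log(1/\delta)}}{n\epsilon}\Big)^{1/3}\Big\}\Big)$$

*for Laplace and Gaussian noise respectively.*

Under pure privacy, error $\alpha$ therefore costs $\Theta(p^2/(\epsilon\alpha^3))$ records with output perturbation. The exponential mechanism on a net needs $O(p\log(2/\alpha)/(\epsilon\alpha))$.

## 5 Applications of the Duality Order

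To apply Theorem 10 to a particular problem, one only has to compute $h$.

**Lemma 13.** *For $1\le k,r<p$, the problems in Table 1 are regular and have the stated duality orders.*

| Problem | Models | Loss | $h$ |
|---|---|---|---|
| Sigmoid neuron | $\lVert w\rVert\le1$ | $(1-y\tanh\langle w,x\rangle)/2$, $\lVert x\rVert\le1$ | $1$ |
| Sparse mean | $\lVert w\rVert\le1$, $k$-sparse | $\lVert w-z\rVert^2/4$, $\lVert z\rVert\le1$ | $1$ |
| Feature selection | $\lVert w\rVert_1\le1$, $k$-sparse | $(1-y\langle w,x\rangle)/2$, $\lVert x\rVert_\infty\le1$ | $k$ |
| Low rank (PCA if $r=1$) | $X\succeq0$, $\operatorname{tr}X\le1$, rank $\le r$ | $1-z^\top Xz$, $\lVert z\rVert\le1$ | $r(r+3)/2$ |
| Squared weights | $\lVert w\rVert\le1$, $w\ge0$ | $(1-\sum_i z_iw_i^2)/2$, $\lVert z\rVert_\infty\le1$ | $\infty$ |

*Table 1: Duality orders of five non-convex problems. Vectors lie in $\mathbb R^p$ and labels are $y=\pm1$.*

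**Private Feature Selection.** Watson et al. [20] select features by perturbing a stable estimator that promotes sparsity. Suppose the estimator must return at most $k$ features. Under the hinge loss, the best failure probability with Laplace noise is $\Theta((\log n/n)^k)$, so each additional feature gains nearly a factor of $n$. For sparse mean estimation it is $\Theta(\log n/n)$ for every $k<p$.

**Private Low-Rank Learning.** For PCA the best failure probability with Laplace noise is $\Theta((\log n/n)^2)$. Allowing rank two raises the exponent to $5$, although the optimal risk does not change.

## 6 Conclusion

For regular problems, worst-case stability and output perturbation are governed by the first order at which minimax duality fails. Convex-like losses behave as convex ones do. Every other loss has a polynomial failure rate with a known integer exponent.

Our algorithms are not computationally efficient in general. Theorem 7 also uses identifiability. For redundant parametrizations, such as those of deep networks, Theorem 6 still applies but need not be tight.

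## Broader Impact

The failures studied here affect accuracy, and the privacy guarantee holds on every run. The lower bounds concern a single trained model to which noise is added. They do not cover methods that consult the data again, such as private selection among several runs. When high confidence is required for a loss that is not convex-like, one must go beyond plain output perturbation.

## A Proofs

### Proof (Theorem 6)

Put $g_i(w)=R_{P_i}(w)-R_{P_i}(\pi)$. Each $g_i$ is $1$-Lipschitz for $\rho$, and $\max_i g_i(w)\ge\kappa$ for every $w$.

For an integer $B\ge1$, a *split* is an integer vector $a$ with

$$0=a_0\le a_1\le\dots\le a_h\le a_{h+1}=B.$$

Let $I(a)=\{i\in\{0,\dots,h\}:a_{i+1}>a_i\}$ and $j(a)=|I(a)|-1$.

**Step 1: a counting inequality.** Suppose that random models $w_a$ are attached to the splits, and that always

$$\rho(w_a,w_{a'})\le\theta\|a-a'\|_1,\qquad\text{where } 0<\theta\le\kappa/(5h).$$

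Call $a$ *bad* if $g_i(w_a)>\kappa/2$ for every $i\in I(a)$. With $s=\lfloor\kappa/(5h\theta)\rfloor\ge1$, we claim that

$$\sum_a s^{-j(a)}\Pr[a\text{ is bad}]\ge1. \tag{2}$$

Pick one uniform integer from each of the intervals $\{1,\dots,s\},\{s+1,\dots,2s\},\dots$, independently of each other and of the models. Discard those that are at least $B$, and add $0$ and $B$. This gives a set $T$ whose consecutive elements differ by less than $2s$.

Identify $T$ in increasing order with $\{0,\dots,m\}$. The splits with entries in $T$ become the lattice points of the simplex $0\le x_1\le\dots\le x_h\le m$. The set $I(a)$ indexes the positive barycentric coordinates of such a point. In the standard Freudenthal triangulation, two vertices of a cell differ by at most one in each coordinate. Their models are therefore within $2sh\theta<\kappa/2$ of each other.

Suppose no vertex is bad. Label each vertex $a$ with some $i\in I(a)$ for which $g_i(w_a)\le\kappa/2$. Sperner's lemma [17] states that if every vertex is labelled by one of its positive barycentric coordinates, then some cell carries all $h+1$ labels. Any model attached to that cell has $g_i<\kappa$ for all $i$, which contradicts (1).

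So some vertex is always bad. A split $a$ has $j(a)$ distinct entries strictly between $0$ and $B$, so it is a vertex with probability at most $s^{-j(a)}$. Taking the expected number of bad vertices proves (2).

Let $\gamma$ be the failure probability of the algorithm. In the next two steps we choose $B$, $\theta$ and $w_a$ so that $B\theta\le n\beta$ and, for every set $I$ of size $j+1$,

$$\sum_{a:\,I(a)=I}\Pr[a\text{ is bad}]\le\gamma\binom{B+j}{j}. \tag{3}$$

**Step 2: empirical failure.** Take $B=\lfloor n/q\rfloor$ and $\theta=q\beta$. The dataset $S_a$ consists of $B$ blocks of $q$ records, followed by fewer than $q$ fixed records. Block $t$ lists the records of $P_i$, where $a_i<t\le a_{i+1}$. Let $w_a=A_\omega(S_a)$, with the same seed for all $a$.

The datasets $S_a$ and $S_{a'}$ differ in at most $\|a-a'\|_1$ blocks, so Step 1 applies. If $a$ is bad, then

$$R_{S_a}(w_a)-R_{S_a}(\pi)>\frac\kappa2\Big(1-\frac qn\Big)-\frac qn\ge\frac\kappa4 .$$

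Since $R_{S_a}(\pi)\ge\inf R_{S_a}$, each split is bad with probability at most $\gamma$. There are at most $\binom{B+j}{j}$ splits with $I(a)=I$, which gives (3).

**Step 3: population failure.** Take $B=n$ and $\theta=\beta$. Draw a uniform permutation $\sigma$ of the positions, and independent records $z_{t,i}\sim P_i$. The $t$-th record of $S_a$ is $z_{t,i}$, where $a_i<\sigma(t)\le a_{i+1}$. Step 1 again applies to $w_a=A_\omega(S_a)$.

Let $\lambda$ be a probability vector supported on $I$, and let $P_\lambda=\sum_i\lambda_iP_i$. Conditioned on its component counts being $(a_{i+1}-a_i)_i$, a sample from $P_\lambda^n$ has the law of $S_a$. If $I(a)=I$ and $a$ is bad, then

$$R_{P_\lambda}(w_a)-R_{P_\lambda}(\pi)=\sum_i\lambda_ig_i(w_a)>\kappa/2 .$$

Hence

$$\sum_{a:\,I(a)=I}\Pr_\lambda[\text{the counts are those of }a]\cdot\Pr[a\text{ is bad}]\le\gamma .$$

Average over $\lambda$ uniform on the simplex indexed by $I$. By the Dirichlet integral, every count vector supported in $I$ then has probability $1/\binom{n+j}{j}$. This gives (3).

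**Step 4: conclusion.** There are fewer than $2^{h+1}$ sets $I$, and $\binom{B+j}{j}\le(B+1)^j$. Inequalities (2) and (3) give

$$1\le\gamma\,2^{h+1}\max\{1,(B+1)/s\}^h.$$

Finally, $s\ge\kappa/(10h\theta)$, so $(B+1)/s\le20hn\beta/\kappa$. ∎

### Proof (Theorem 7)

Fix $\eta\in(0,1/4)$, to be chosen in terms of $\alpha$ and the problem.

**Step 1: loss vectors.** By the Arzelà–Ascoli theorem, there are a finite set $Z_0\subset Z$ and a map $z\mapsto\bar z\in Z_0$ with

$$\sup_w|\ell(w,z)-\ell(w,\bar z)|\le\eta .$$

Let $D=|Z_0|$ and $\phi(w)=(\ell(w,z))_{z\in Z_0}$. Put $K=\phi(W)$ and $\bar K=\operatorname{conv}K$. Both are compact subsets of $[0,1]^D$, and

$$\rho(w,w')\le\|\phi(w)-\phi(w')\|_\infty+2\eta. \tag{4}$$

For $x\in\mathbb R^D$, let $F(x)$ be the set of minimizers of $\langle x,\cdot\rangle$ on $\bar K$. Set $k=\min\{h-1,D\}$.

**Step 2: low-dimensional faces consist of single models.** We claim that if $x$ has positive entries and $j=\dim F(x)\le k$, then $F(x)\subset K$.

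Let $V$ be the linear space parallel to $F(x)$. Choose $d_0,\dots,d_j$ that span $V$, sum to zero, and are so small that each $x+d_i$ has positive entries. After normalization, the vectors $x+d_i$ are $j+1$ distributions on $Z_0$.

Any $v\in F(x)$ is the loss vector of a mixture. Since $j<h$ and $W$ is compact, some $w\in W$ satisfies

$$\langle x+d_i,\ \phi(w)-v\rangle\le0\qquad(0\le i\le j).$$

Averaging over $i$ gives $\langle x,\phi(w)-v\rangle\le0$. As $v$ is a minimizer, equality holds and $\phi(w)\in F(x)$. The numbers $\langle d_i,\phi(w)-v\rangle$ are then nonpositive and sum to zero, so all of them vanish. Thus $\phi(w)-v$ lies in $V$ and is orthogonal to $V$. Hence $v=\phi(w)\in K$.

**Step 3: a generic skeleton exposes only such faces.** Let $\Sigma=\{x:\dim F(x)>k\}$ and $\xi=\eta/D$. Let $G$ be the set of points with at least $D-k$ coordinates in $\xi\mathbb Z$. We claim that $u+G$ is disjoint from $\Sigma$ for almost every $u$. If $k=D$ then $\Sigma$ is empty, so assume $k<D$.

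Let $x\in\Sigma$. For every $v\in F(x)$, the Euclidean projection of $v-x$ onto $\bar K$ is $v$. So the Lipschitz map $y\mapsto\operatorname{proj}_{\bar K}(y)-y$ takes the value $x$ on the whole of $F(x)-x$.

This convex set has dimension at least $k+1$. Its projection onto some $k+1$ coordinates therefore has nonempty interior, and so the set contains a point with $k+1$ rational coordinates. It follows that $\Sigma$ is covered by countably many Lipschitz images of $\mathbb R^{D-k-1}$.

The set $G$ is a countable union of $k$-dimensional flats. Hence $\Sigma-G$ is covered by countably many Lipschitz images of $\mathbb R^{D-1}$, and it has measure zero. Fix $u\notin\Sigma-G$, and define the compact set

$$Y=(u+G)\cap[\xi,2]^D .$$

By Step 2, $F(x)\subset K$ for all $x\in Y$.

**Step 4: regularization.** For $t>0$, let

$$v_t(x)=\arg\min_{v\in\bar K}\Big\{\langle x,v\rangle+\frac t2\|v\|^2\Big\}=\operatorname{proj}_{\bar K}(-x/t).$$

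This map is $(1/t)$-Lipschitz, and

$$\langle x,v_t(x)\rangle\le\min_{v\in\bar K}\langle x,v\rangle+tD/2. \tag{5}$$

For all small $t$, every $v_t(x)$ with $x\in Y$ is within $\ell_\infty$-distance $\eta$ of $K$. Otherwise, take counterexamples with $t\to0$, and pass to a subsequence along which $x\to x^*\in Y$ and $v_t(x)\to v^*$. By (5), $v^*\in F(x^*)\subset K$, a contradiction. Fix such a $t$, with $tD/2\le\eta$.

**Step 5: returning to a model.** Let

$$m(s)=\max\{\|w-w'\|:\rho(w,w')\le s\}.$$

Compactness and identifiability give $m(s)\to0$ as $s\to0$.

Choose $w_1,\dots,w_N$ whose loss vectors form an $\eta$-net of $K$ in $\ell_\infty$. Define

$$b_i(v)=\big(3\eta-\|v-\phi(w_i)\|_\infty\big)_+,\qquad \Lambda(v)=\Pi\Big(\frac{\sum_i b_i(v)\,w_i}{\max\{\eta,\sum_i b_i(v)\}}\Big).$$

The map $\Lambda:\mathbb R^D\to W$ is Lipschitz.

If $v$ is within $\eta$ of $K$, then $\sum_ib_i(v)\ge\eta$. The argument of $\Pi$ is then a convex combination of models whose loss vectors are within $3\eta$ of $v$. By (4), these models are within $m(8\eta)$ of one another. Therefore

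$$\|\phi(\Lambda(v))-v\|_\infty\le\eta':=3\eta+L\operatorname{Lip}(\Pi)\,m(8\eta). \tag{6}$$

**Step 6: the algorithm.** For $\tau\in(0,1]$, let $\psi_\tau$ round to the nearest integer, except that it interpolates linearly on the interval of length $\tau$ centred at each half-integer. It is $(1/\tau)$-Lipschitz and moves no point by more than $1/2$.

Let $\hat P$ be the empirical distribution of the representatives $\bar z$. With seed $\omega$ uniform on $[2,3]^D$, set

$$x_i=u_i+\xi\,\psi_\tau\Big(\frac{\hat P_i-u_i}{\xi}+\omega_i\Big),\qquad A_\omega(S)=\Lambda(v_t(x)).$$

For every seed, the sensitivity is at most $\sqrt2\operatorname{Lip}(\Lambda)/(t\tau n)$. It is at most $\Delta$ if we choose

$$\tau=\frac{\sqrt2\operatorname{Lip}(\Lambda)}{t\,n\Delta},$$

and this $\tau$ is at most $1$ once $n\Delta\ge C$. (We may take the Lipschitz bound $\operatorname{Lip}(\Lambda)$ to be positive.)

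We always have $\xi\le x_i-\hat P_i\le4\xi$, so $x\in[\xi,2]^D$. The coordinates of $x$ are independent, and each lies off the grid $u_i+\xi\mathbb Z$ with probability $\tau$. If $h\le D$, it follows that

$$\Pr[x\notin Y]\le\binom Dh\tau^h.$$

If $h>D$, and in particular if $h=\infty$, then $x\in Y$ for every seed, so the seed can be fixed.

Suppose $x\in Y$. By (5) and $\|x-\hat P\|_1\le4\eta$,

$$\langle\hat P,v_t(x)\rangle\le\langle x,v_t(x)\rangle\le\min_{v\in K}\langle\hat P,v\rangle+5\eta .$$

By (6) and Step 1, the excess empirical risk is at most $7\eta+\eta'$. Choose $\eta$ so that this is at most $\alpha/2$. This proves the empirical statements.

For the population statement, apply Hoeffding's inequality on a finite net of $W$. It gives $\sup_W|R_S-R_P|\le\alpha/4$ except with probability $Ce^{-cn}$. Since $\Delta\le1$, this probability is $O((n\Delta)^{-h})$. ∎

For Remark 9, use plain rounding in Step 6. Then $x$ is a grid vertex and so lies in $Y$. Replacing a record changes two coordinates of $\hat P$ by at most $1/n$, which changes $x$ with probability at most $2/(\xi n)$.

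### Proof (Theorem 10)

Let $a=1$ for Laplace noise and $a=2$ for Gaussian noise. Constants may depend on the problem, $\alpha$, $\epsilon$ and $\delta$. We use

$$\Pr[\|\nu\|>s]\le Ce^{-cs^a},\qquad \rho(M(S),A_\omega(S))\le L\operatorname{Lip}(\Pi)\,\Delta\|\nu\|. \tag{7}$$

*Upper bound.* Apply Theorem 7 at accuracy $\alpha/2$, with $\Delta=c'(\ln n)^{-1/a}$. For small $c'$, the noise changes the loss by more than $\alpha/2$ with probability $O(n^{-h})$. The total failure probability is $O((n\Delta)^{-h})$, as required. If $h=\infty$, take $\Delta=C/n$. Then (7) and the Hoeffding bound above give $e^{-\Omega(n)}$.

*Lower bound.* Let $M$ have failure probability $\gamma$. We may assume $\gamma\le n^{-1/2}$, since otherwise the bound holds for large $n$.

By (1), some model $w$ and record $z$ satisfy $\ell(w,z)\ge\min_W\ell(\cdot,z)+\kappa$. Consider the dataset of $n$ copies of $z$, which is also the sample drawn from the point mass at $z$. On this dataset, $M$ fails whenever $A_\omega(S)+\Delta\nu$ lies in a fixed small ball around $w$.

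Since $W$ is bounded and $\Delta\le\operatorname{diam}W$, the density of $A_\omega(S)+\Delta\nu$ on that ball is at least $ce^{-C/\Delta^a}$. So $\gamma\ge c''e^{-C/\Delta^a}$, which forces

$$\Delta=O\big((\ln n)^{-1/a}\big).$$

For large $n$, (7) now shows that the noise changes the loss by at most $\kappa/8$ with probability at least $1/2$, whatever the data and the seed. Hence $A$ has failure probability at most $2\gamma$ at accuracy $\kappa/4$. Theorem 6 with $\beta=L\Delta$ gives

$$\gamma\ge c\max\{1,n\Delta\}^{-h}=\Omega\Big(\big((\ln n)^{1/a}/n\big)^h\Big).\qquad∎$$

### Proof (Theorem 11)

**Upper bound.** Let $N_0=\{0\}$. For $1\le j\le J$, let $N_j\supset N_{j-1}$ be a maximal subset of the ball with pairwise distances greater than $2^{-j}$. Form a tree with levels $N_j$ by linking each point of $N_j$ to a nearest point of $N_{j-1}$. Edges entering level $j$ have length at most $2^{1-j}$. Every internal node has a child, and a volume comparison shows that it has at most $5^p$.

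Let $e_S(v)$ be the least empirical risk of a leaf at or below $v$. Replacing a record changes it by at most $1/n$. The seed assigns to each node $v$ an independent standard exponential variable $E_v$. Put

$$T_j=\frac{2^{-j/2}}{\sqrt{pn\Delta}}.$$

Starting from $v_0=0$, let $v_j$ be the child of $v_{j-1}$ that minimizes $e_S(v)-T_jE_v$, with ties broken in a fixed order. Let $G_j$ be its lead over the second-best child, or $\infty$ if there is no other child. Define

$$a_j=\min\Big\{1,\ \frac{n\Delta}4\Big(G_j-\frac2n\Big)_+\Big\},\qquad b_j=\min_{i\le j}a_i,\qquad A_\omega(S)=\sum_{j=1}^Jb_j(v_j-v_{j-1}).$$

The output is a convex combination of the $v_j$, so it lies in the ball.

*Sensitivity.* Compare two neighbours under one seed. If their paths first differ at level $j$, then both leads at that level are at most $2/n$. So $b_i=0$ for all $i\ge j$ in both runs. At levels before any such difference, the two values of $a_i$ differ by at most $\Delta/2$, and so do those of $b_i$. The outputs therefore differ by at most $\frac\Delta2\sum_j2^{1-j}\le\Delta$.

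*Error.* Condition on $v_{j-1}$. The expected maximum of $5^p$ standard exponentials is at most $3p$, so

$$\mathbb E\,e_S(v_j)\le e_S(v_{j-1})+3pT_j .$$

By memorylessness, the probability that a given child wins with lead at least $s$ is at least $e^{-s/T_j}$ times the probability that it wins. Hence $\Pr[G_j<s]\le s/T_j$. For $\Delta\le1$, this gives $\Pr[a_j<1]\le6/(n\Delta T_j)$.

If $j$ is the first level with $a_j<1$, then $\|A_\omega(S)-v_J\|\le2^{2-j}$. If there is no such level, the output is $v_J$. The expected excess risk is thus at most

$$2^{-J}+\sum_{j\ge1}\Big(3pT_j+\frac{24\cdot2^{-j}}{n\Delta T_j}\Big)=2^{-J}+O\Big(\sqrt{\frac p{n\Delta}}\Big).$$

Taking $J$ large proves the upper bound.

**Lower bound.** Let $r=1/200$ and $N=100^p$. By volume, the unit ball contains points $w_1,\dots,w_N$ at pairwise distance at least $2r$. For $z\in\{0,1\}^N$, define

$$\ell(w,z)=r-\sum_{i=1}^N\frac{1+z_i}2\,\big(r-\|w-w_i\|\big)_+ .$$

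At most one summand is nonzero at any point, so $\ell\in\mathcal L_p$.

Let $f_i$ be the fraction of records with $z_i=1$. A model within $r/2$ of $w_i$ has excess risk at least $r(\max_jf_j-f_i)/2$. A model farther than $r/2$ from every $w_i$ has excess risk at least $r/4$.

Set

$$s=\Big\lfloor\min\Big\{\frac r{3\Delta},\frac n{5p}\Big\}\Big\rfloor\ge1,\qquad\lambda=\sqrt{\frac{5ps}n}\le1 .$$

Then $\lambda=\Theta(\min\{1,\sqrt{p/(n\Delta)}\})$. Draw independent integers $Y_i\ge0$ with $\Pr[Y_i\ge y]=e^{-\lambda y}$. In the dataset $S(Y)$, record $t$ has $z_i=1$ exactly when $t\le sY_i$. It suffices to show that, for every fixed seed, the expected excess risk on $S(Y)$ is $\Omega(\lambda)$.

Let $U_i$ be the set of $Y$ for which the output is within $r/2$ of $w_i$. Let $O$ be the complement of $\bigcup_iU_i$, and let

$$V_i=\{Y\notin U_i:\ Y+e_i\in U_i\}.$$

Increasing $Y_i$ by one moves the output by at most $s\Delta\le r/3$. On $V_i$, the distance from the output to $w_i$ therefore lies in $(r/2,5r/6]$. So the $V_i$ are disjoint subsets of $O$.

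Let $H=\lceil\ln N/(3\lambda)\rceil$. We claim that

$$\Pr[U_i,\ Y_i\ge H]\le e^{-\lambda H}\Pr[U_i]+\Pr[V_i]/\lambda. \tag{8}$$

Condition on all coordinates except $Y_i$, and let $Q$ be the set of values of $Y_i$ that put $Y$ in $U_i$. If $Q$ has no element at least $H$, the left side is zero. If $Q$ contains $\{0,\dots,H-1\}$, the first term on the right suffices.

Otherwise, let $y_0$ be the least element of $Q$ that is at least $H$. Let $y$ be the largest nonnegative integer below $y_0$ that is not in $Q$. The value $y$ puts $Y$ in $V_i$, and

$$\Pr[Y_i=y]\ge(e^\lambda-1)e^{-\lambda y_0}\ge\lambda\Pr[Y_i\in Q,\ Y_i\ge H].$$

This proves (8).

If $\Pr[O]\ge\lambda/10$, the expected excess risk is at least $r\lambda/40$, and we are done. Otherwise, summing (8) gives

$$\sum_i\Pr[U_i,\ Y_i\ge H]\le N^{-1/3}+0.1\le0.32 .$$

Let $H'=\lfloor\ln N/\lambda\rfloor$. Then $\Pr[\max_jY_j<H']\le(1-1/N)^N\le0.37$. Since also $\Pr[O]\le0.1$, with probability at least $1/5$ we have both $\max_jY_j\ge H'$ and $Y\in U_i$ for some $i$ with $Y_i\le H-1$.

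As $4.6p\le\ln N\le5p$, we have $sH'\le n$ and $H'-(H-1)\ge2p/\lambda$. On this event the excess risk is therefore at least

$$\frac r2\cdot\frac sn\cdot\frac{2p}\lambda=\frac{r\lambda}5 .\qquad∎$$

### Proof (Corollary 12)

Let $\mu=\mathbb E\|\nu\|\ge1$. It equals $p/\epsilon$ for Laplace noise, and it is $\Theta(\sqrt{p\log(1/\delta)}/\epsilon)$ for Gaussian noise. We show that the minimax error is $\Theta(\min\{1,(p\mu/n)^{1/3}\})$.

The noise changes the expected risk by at most $\Delta\mu$. Theorem 11 with $\Delta=(p/(n\mu^2))^{1/3}\le1$ gives the upper bound.

For the lower bound, add one record $*$ to the loss of the preceding proof, with $\ell(w,*)=\|w\|$. Let $E$ be the worst-case expected excess risk of $M$.

Both noise laws satisfy $\mathbb E\|\nu\|^2\le2\mu^2$, so the Paley–Zygmund inequality gives $\Pr[\|\nu\|\ge\mu/2]\ge1/8$. The noise is symmetric, and for any $w$ one of the points $w\pm\Delta\nu$ has norm at least $\Delta\|\nu\|$. The dataset $(*,\dots,*)$ therefore shows that

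$$E\ge\tfrac1{16}\min\{1,\Delta\mu/2\}.$$

If $E$ exceeds a small universal constant, we are done. Otherwise $\Delta\mu\le32E$ and $\Delta\le1/600$. The training algorithm has error at most $E+\Delta\mu\le33E$, so the lower bound of Theorem 11 gives

$$33E\ge c\min\Big\{1,\sqrt{\frac{p\mu}{32nE}}\Big\}.$$

Rearranging completes the proof. ∎

### Proof (Lemma 13)

Lipschitz continuity and identifiability are immediate in each row. For the sparse models, define $\Pi$ by soft-thresholding at the $(k+1)$-th largest absolute coordinate, and then dividing by the larger of $1$ and the relevant norm. For symmetric matrices, subtract $\max\{0,\lambda_{r+1}(X)\}I$, where $\lambda_{r+1}$ is the $(r+1)$-th largest eigenvalue. Then take the positive part, and divide by the larger of $1$ and the trace. The remaining model sets are convex.

*Sigmoid neuron.* Use records $x=se_1$ with $s\in[0,1]$. Their risks include every function $\frac12+f(w_1)$, where $f$ is a combination of the functions $\tanh(s\,\cdot)$ whose coefficients have absolute sum at most $1/2$. All odd Taylor coefficients of $\tanh$ are nonzero. Differentiating in $s$ at zero shows that the closed span of these functions contains all odd polynomials, and hence all odd continuous functions on $[-1,1]$.

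Take odd continuous $f_0,f_1$ with disjoint supports and $f_0(1/3)=f_1(2/3)=-1$. The uniform mixture of $1/3$ and $2/3$ gives each function the value $-1/2$, while $\max\{f_0,f_1\}\ge0$ everywhere. This gap survives uniform approximation and a common rescaling, so $h=1$.

*Sparse mean.* Let $b=1/(2\sqrt{k+1})$. On the first $k+1$ coordinates, put

$$z_0=b(2,\dots,2,2,1),\qquad z_1=b(2,\dots,2,1,2).$$

Let $w_i$ be $z_i$ with its entry $b$ set to zero. The uniform mixture of $w_0$ and $w_1$ has mean squared distance $3b^2$ to each $z_i$. Any $k$-sparse vector vanishes on one of these coordinates, so its squared distance to $z_0$ or to $z_1$ is at least $4b^2$. Thus $h=1$.

*Feature selection.* Use the $k+1$ point masses at the records $(e_i,+1)$, and the uniform mixture of $e_1,\dots,e_{k+1}$. Every $k$-sparse model vanishes on one of these coordinates, which gives a gap of at least $1/(2(k+1))$. So $h\le k$.

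Conversely, matching a mixture on $k$ distributions imposes $k$ linear equations. The mean of the mixture solves them and has $\ell_1$ norm at most one. A basic solution of least $\ell_1$ norm has at most $k$ nonzero entries. So $h\ge k$.

*Low rank.* Put $m=r(r+3)/2=\binom{r+2}2-1$. We use the Barvinok–Pataki bound [3, 16]: an extreme point of the set of positive semidefinite matrices satisfying $m$ linear equations has a rank $s$ with $s(s+1)/2\le m$.

Given a mixture and $m$ distributions, minimize the trace among positive semidefinite matrices with the same $m$ risks. The minimum is at most one and is attained at an extreme point, which has rank at most $r$. So $h\ge m$.

The traceless symmetric matrices on the first $r+1$ coordinates form a space of dimension $m$. Choose small $Q_0,\dots,Q_m$ that span this space and sum to zero. Each $(I_{r+1}+Q_i)/(r+1)$ is the second moment matrix of a distribution $P_i$ on its unit eigenvectors. Let $\pi$ be uniform on $e_je_j^\top$ for $1\le j\le r+1$.

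Suppose $X\in W$ does at least as well as $\pi$ on every $P_i$. Summing these inequalities shows that the leading $(r+1)\times(r+1)$ block of $X$ has trace one. Then $\langle Q_i,X\rangle\ge0$ for all $i$, and these numbers sum to zero, so they all vanish. The block must equal $I_{r+1}/(r+1)$, which contradicts the rank constraint. By compactness the gap is positive, so $h=m$.

*Squared weights.* The model with coordinates $(\mathbb E_\pi w_i^2)^{1/2}$ has the same loss as the mixture $\pi$ on every record. So $h=\infty$. ∎
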